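# The Limits of the Differential Effect Bracket under Continuous Item Response Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Zhang, Wang and Small bracket a treatment effect between a differential comparison with a second treatment and an inverse probability weighting (IPW) estimand. They motivate their key monotonicity assumption by an item response model. We determine when their assumptions can hold in such a model, and how much the bracket can then be shortened.

Fix the covariates, and for treatments $Z_1,Z_2$ let $s=\mathbb P(Z_1=1\mid Z_2=0)$ and $t=\mathbb P(Z_1=0\mid Z_2=1)$. Suppose the treatments are independent given a scalar confounder, with response curves continuous on an interval. We show that the assumptions are compatible with a positive treatment table if and only if $s+t\le1\le\sqrt s+\sqrt t$. In that region we find the shortest valid interval that can be computed from the four cell probabilities and the four cell means of a real-valued outcome. It shrinks to the IPW estimand when $\sqrt s+\sqrt t=1$. For two-parameter logistic curves, the confounder can change the probability of the first treatment by at most $0.2237\ldots$, and this constant is sharp.

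In the pooled, unadjusted table of their smoking study, the optimal interval is at least 82% shorter than the bracket, and the logistic limit is exceeded by more than six standard errors.

## 1 Introduction

### 1.1 Background: Bracketing with a Second Treatment

A differential comparison contrasts people who took only the first of two treatments with people who took only the second. Rosenbaum (2006) showed that it removes the bias from a latent disposition that drives both treatments through a Rasch model. Chen et al. (2023) replace the Rasch model by monotonicity conditions. They prove that, at each covariate value, the treatment effect lies between the differential comparison and the IPW estimand.

Their central condition, Assumption 6 below, says that as the confounder grows, taking only the first treatment becomes less likely and taking only the second becomes more likely. They propose to assess it with a logistic item response model. Two features of that model play no part in their bounds: the treatments are independent given the confounder, and their probabilities vary continuously with it. We show that these two features together restrict the data and sharpen the bounds.

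### 1.2 Motivating Example: Smoking and Past Use of Hard Drugs

Chen et al. study the effect of smoking on blood cadmium, with past use of hard drugs as the second treatment. Their Appendix VI gives these counts.

| | No past drug use | Past drug use |
|---|---|---|
| Non-smoker | 1780 | 128 |
| Smoker | 232 | 149 |

The odds ratio is 8.9. In an item response model for this table, all of the association comes from the confounder, which must therefore affect smoking strongly. Assumption 6, however, limits how fast the probability of smoking can rise. We ask when both demands can be met, and how much freedom is left when they are.

### 1.3 Our Contribution: A Square-Root Inequality and the Optimal Bracket

We first observe that, for monotone and locally independent response curves, Assumption 6 cannot be weakened if the bracket is to hold for every latent distribution (Proposition 1). We then prove three results for continuous curves satisfying the assumptions of Chen et al.

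1. **Where the method can apply.** Theorem 1 gives a sharp lower bound on the dependence that must remain between positively associated treatments given the confounder. Under local independence it yields the testable inequality $\sqrt s+\sqrt t\ge1$.
2. **How far the bracket can be improved.** Under local independence, Theorem 2 gives the best bounds based on cell probabilities and cell means, which are the quantities the original bracket uses. The IPW endpoint cannot be moved. The differential endpoint can be moved whenever the mean outcome varies with $Z_2$ in both treatment arms.
3. **How much confounding the logistic model admits.** Theorem 3 gives the exact maximum range of the latent treatment probability under two-parameter logistic curves.

### 1.4 Related Work and Outline

The closest work is Chen et al. (2023), whose assumptions and IPW bound we take over. Their argument builds on the covariance method of VanderWeele (2008). Ogburn and VanderWeele (2012) and Peña (2020) use similar monotonicity conditions to study adjustment for a proxy of a confounder. Manski and Pepper (2000) and Nevo and Rosen (2012) obtain bounds from instruments that are confounded in a known direction.

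In item response theory, monotone curves and local independence imply nonnegative association between items (Holland and Rosenbaum, 1986). This is the inequality $s+t\le1$. Haberman, Holland and Sinharay (2006) bound log odds ratios in item response models, including the logistic ones, and Ellis (2014) bounds the correlation of two items by using a third. Our upper limit on association needs only two items and no link function, because it comes from Assumption 6. It plays the role that Pearl's (1995) inequality plays for instruments. To our knowledge, Theorems 1–3 are new. The proof of Lemma 6 uses the classical device of a tangent function for a moment problem (Karlin and Studden, 1966).

Section 2 gives the setting and Section 3 the results. Section 4 returns to the example, and Section 5 concludes. Proofs are in Appendices I–IV.

## 2 Settings and Preliminary Assumptions

Everything is conditional on a fixed covariate value $X=x$, which we suppress. The treatments $Z_1,Z_2$ are binary. The potential outcomes $Y(0),Y(1)$ are real and integrable, and $Y=Y(Z_1)$. The target is $\tau=\mathbb E[Y(1)-Y(0)]$.

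Write $p_{jk}=\mathbb P(Z_1=j,Z_2=k)$ for the *table* and $y_{jk}=\mathbb E[Y\mid Z_1=j,Z_2=k]$ for the *cell means*. Put
$$p=\mathbb P(Z_1=1),\qquad q=\mathbb P(Z_2=1),\qquad s=\frac{p_{10}}{1-q},\qquad t=\frac{p_{01}}{q}.$$
For a real unmeasured confounder $U$, let
$$b(u)=\mathbb P(Z_2=1\mid U=u),\qquad e_k(u)=\mathbb P(Z_1=1\mid Z_2=k,U=u),$$
and let $\pi_{jk}(u)=\mathbb P(Z_1=j,Z_2=k\mid U=u)$. Thus $\pi_{10}=(1-b)e_0$ and $\pi_{01}=b(1-e_1)$.

The first six assumptions are those of Chen et al., with their numbering. As in their proof, the direction in Assumption 4 is common to both arms. Replacing $U$ by $-U$ covers the other direction of Assumptions 5 and 6.

**Assumption 1 (Unconfoundedness).** $\{Y(0),Y(1)\}$ is independent of $Z_1$ given $(Z_2,U)$.

**Assumption 2 (Exclusion).** $\mathbb E[Y(j)\mid Z_2,U]=m_j(U)$ for $j=0,1$.

**Assumption 3 (Positivity).** All four $p_{jk}$ are positive.

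**Assumption 4.** $m_0$ and $m_1$ are both non-decreasing or both non-increasing.

**Assumption 5.** $e_0$ and $e_1$ are non-decreasing.

**Assumption 6.** $\pi_{10}$ is non-increasing and $\pi_{01}$ is non-decreasing.

The next two assumptions retain the nonparametric part of their item response model.

**Assumption 7 (Continuity).** $U$ takes values in an interval $I$. The functions $b,e_0,e_1:I\to[0,1]$ are continuous, and the monotonicity conditions apply on all of $I$.

**Assumption 8 (Local independence).** $e_0=e_1$. We denote this function by $a$.

The law of $U$ on $I$ is unrestricted. Assumptions 1 and 2 give $y_{jk}=\mathbb E[m_j(U)\pi_{jk}(U)]/p_{jk}$. With $\Delta_j=y_{j1}-y_{j0}$, the differential and IPW estimands are
$$\mu_1=y_{10}-y_{01},\qquad \mu_2=\mu_1+q\Delta_1+(1-q)\Delta_0 .$$
Theorem 1 of Chen et al. states that, under Assumptions 1–6, $\tau$ lies between $\mu_1$ and $\mu_2$. We call this interval *the bracket*.

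## 3 Limits on the Identification of Treatment Effects

### 3.1 Tables Compatible with the Assumptions

**Proposition 1 (Necessity of Assumption 6).** *Suppose Assumptions 1, 2 and 8 hold, and fix non-decreasing curves $a,b:I\to(0,1)$. The bracket contains $\tau$ for every law of $U$ and all bounded $m_0,m_1$ satisfying Assumption 4 if and only if Assumption 6 holds.*

A restriction implied by Assumption 6 therefore applies to any attempt to justify the bracket from such curves alone. To state the restriction, define the latent odds ratio
$$\theta(u)=\frac{e_1(u)\{1-e_0(u)\}}{e_0(u)\{1-e_1(u)\}}.$$

**Theorem 1 (Square-root inequality).** *Consider a table satisfying Assumption 3.*

*(a) If $s+t<1$, every model that satisfies Assumptions 5–7 and produces the table has*
$$\sup_{u\in I}\theta(u)\ \ge\ \frac{(1-s-t)^2}{4st}. \tag{1}$$
*Some such model has $\theta$ constant and equal to the right-hand side. Inequality (1) also holds when $I$ is a product of intervals in $\mathbb R^d$ and monotonicity is coordinatewise.*

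*(b) With scalar $U$, some model satisfying Assumptions 5–8 produces the table if and only if*
$$s+t\ \le\ 1\ \le\ \sqrt s+\sqrt t. \tag{2}$$

The quantity $1-s-t$ is the difference in the rate of $Z_1$ between the two levels of $Z_2$. Since $2(s+t)\ge(\sqrt s+\sqrt t)^2$, condition (2) caps this difference at $1/2$. Mild local dependence does not remove the restriction. For example, $s=t=0.1$ requires a latent odds ratio of at least 16 somewhere.

**Remark 1.** Under local independence but without continuity, Lemma 1 in Appendix I still gives $a^2-(1+s-t)a+s\ge0$ at every $u$. If $\sqrt s+\sqrt t<1$, this quadratic has two roots in $(s,1-t)$, at distance $\{(1-s-t)^2-4st\}^{1/2}$. Because $s$ and $1-t$ are averages of $a$, the function $a$ takes values on both sides of the roots. The population must then split into two classes whose treatment probabilities are separated by at least that distance.

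### 3.2 Optimal Bounds on Treatment Effects

If $s+t=1$, Assumptions 1–8 force $a(U)$ to be constant almost surely (Lemma 1), and so $\tau=\mu_2$. From now on let $s+t<1$.

For $r,a\in(0,1)$ define
$$B_r(a)=\begin{cases}1-r^2/a,& a\le r,\\ (1-r)^2/(1-a),& a\ge r.\end{cases}$$
Under (2), let $r_-$ and $r_+$ be the solutions in $[1-\sqrt t,\sqrt s\,]$ of, respectively,
$$B_r(1-t)=q\,\frac{1-t-r^2}{p-r^2},\qquad B_{1-r}(1-s)=(1-q)\,\frac{1-s-(1-r)^2}{1-p-(1-r)^2}. \tag{3}$$
Each solution exists and is unique (Lemma 3). Finally, put
$$L(r)=\mu_1+\Big(1-\frac{p_{10}}{r^2}\Big)\Delta_1+\Big(1-\frac{p_{01}}{(1-r)^2}\Big)\Delta_0,\qquad \mu_*=\min\{L(r_-),L(r_+)\}.$$

**Theorem 2 (Optimal bracket).**

*(a) Suppose Assumptions 1–8 hold, $m_0$ and $m_1$ are non-decreasing, and $s+t<1$. Then $\Delta_0,\Delta_1\ge0$ and*
$$\mu_1\le\mu_*\le\tau\le\mu_2 .$$
*The first inequality is strict if $\Delta_0,\Delta_1>0$. If $\sqrt s+\sqrt t=1$, then $\tau=\mu_2$.*

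*(b) Fix a positive table with $s+t<1\le\sqrt s+\sqrt t$, and cell means with $\Delta_0,\Delta_1\ge0$. Over the models in (a) that reproduce this table and these means, $\inf\tau=\mu_*$ and $\max\tau=\mu_2$.*

For non-increasing regressions, apply the theorem to $-Y$. In either direction, $\tau$ lies between the smallest and largest of $L(r_-)$, $L(r_+)$ and $\mu_2$. If the assumptions hold at every $x$, averaging the pointwise lower and upper limits over $X$ bounds the average treatment effect.

The identity
$$\mu_2-L(r)=(1-q)\Big(\frac{s}{r^2}-1\Big)\Delta_1+q\Big(\frac{t}{(1-r)^2}-1\Big)\Delta_0 \tag{4}$$
shows why the interval is short near the boundary $\sqrt s+\sqrt t=1$. There $r_\pm^2$ is close to $s$ and $(1-r_\pm)^2$ is close to $t$. The length of the original bracket, $q\Delta_1+(1-q)\Delta_0$, does not involve $s$ or $t$.

**Remark 2.** The models that prove optimality have discrete $U$, but this is not essential. They have continuous regressions on a compact interval, with $0<b<1$ in its interior. Approximate their latent laws weakly by laws with positive densities. Then the table, the cell means and $\tau$ all converge. Hence no bound that is continuous in the table and the cell means can improve on Theorem 2, even if $U$ is required to have a positive density.

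**Remark 3.** Continuity cannot be dropped. For any positive table with $s+t<1$ we have $p_{11}p_{00}>p_{10}p_{01}$. The equation $\xi(p_{11}+p_{00}-\xi)=p_{10}p_{01}$ therefore has a root in $(0,p_{11})$ and a root in $(p_{11},p_{11}+p_{00})$. Form two latent classes with
$$(\pi_{10},\pi_{01},\pi_{11},\pi_{00})=(p_{10},\,p_{01},\,\xi,\,p_{11}+p_{00}-\xi),$$
one for each root, and mix them to reproduce the table. This binary confounder satisfies Assumptions 5, 6 and 8. Since $\pi_{10}$ and $\pi_{01}$ are constant, $\tau=\mu_1$. A symmetric case of this configuration appears in Peña (2020, proof of Theorem 3).

### 3.3 The Two-Parameter Logistic Model

The working model of Chen et al. is
$$\operatorname{logit}a(u)=\alpha_1u+\beta_1,\qquad \operatorname{logit}b(u)=\alpha_2u+\beta_2, \tag{5}$$
where the intercepts absorb the covariates. Let
$$\omega=\max_{0<z<1}z\log\frac{1-z}{z}=0.27846\ldots,$$
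let $A_*=0.6118\ldots$ solve $A\operatorname{logit}A=\omega$, and put $\delta_*=2A_*-1=0.2237\ldots$.

**Theorem 3 (Maximal confounding under logistic curves).** *Suppose (5) holds with $\alpha_1>0$, and Assumptions 6–8 hold on a non-degenerate interval $I$. Then $I$ is bounded and*
$$\sup_I a-\inf_I a\le\delta_* .$$
*Equality holds for some parameters and some $I$. In particular, every such model has $1-s-t\le\delta_*$.*

Thus a logistic model with $\alpha_1>0$ and a normally distributed confounder never satisfies Assumption 6, however large $\alpha_2/\alpha_1$ is.

## 4 Case Study: Smoking and Past Use of Hard Drugs

We apply the results to the table in Section 1.2. The table is pooled over covariates, and the standard errors treat it as a simple random sample. The calculations illustrate the theorems and are not a reanalysis of the adjusted estimates of Chen et al.

**Compatibility.** Here $s=0.1153$, $t=0.4621$ and $q=0.1210$. So $\sqrt s+\sqrt t=1.019$, with standard error $0.024$. The table satisfies (2), but lies within one standard error of the boundary.

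**Length of the bounds.** Solving (3) gives $r_-=0.33553$ and $r_+=0.33831$. For $\Delta_0,\Delta_1\ge0$, the lengths are as follows.

| Interval | Length |
|---|---|
| Original bracket | $0.1210\,\Delta_1+0.8790\,\Delta_0$ |
| Theorem 2 | $\max\{0.0213\,\Delta_1+0.0056\,\Delta_0,\ \ 0.0066\,\Delta_1+0.0067\,\Delta_0\}$ |

For every such outcome, the optimal interval has at most 18% of the original length. If $\Delta_0=\Delta_1$, it has less than 3%.

**The logistic model.** The observed value of $1-s-t$ is $0.423$, with standard error $0.031$. This exceeds $\delta_*$ by more than six standard errors.

Stratification could remove this conflict only if the stratifying variable predicted smoking well. Suppose $1-s-t\le\delta_*$ within each level of $X$, and let $V_j=\operatorname{Var}\{\mathbb E(Z_j\mid X)\}$. The law of total covariance and the Cauchy–Schwarz inequality give, for the pooled table,
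$$(1-s-t)\,q(1-q)\le\delta_*\{q(1-q)-V_2\}+\sqrt{V_1V_2}\le\delta_*\,q(1-q)+\frac{V_1}{4\delta_*}.$$
This requires $V_1\ge0.0189$. The published counts give $V_1=0.0026$ for gender, $0.0103$ for education and $0.0126$ for ethnicity. None of these alone removes the conflict in the sample. The published counts do not determine the effect of adjusting for all covariates jointly.

Chen et al. check Assumption 6 by fitting a model with a binary confounder, to which Theorem 3 does not apply. Remark 3 shows that a binary confounder can accommodate any positively associated table. That check therefore does not establish the assumption for a graded disposition to risky behavior.

## 5 Discussion: Summary and Extension

Under local independence and continuous response curves, the assumptions of Chen et al. can hold exactly on the region (2). Within that region, Theorem 2 extracts all the information in the cell probabilities and cell means. On the boundary $\sqrt s+\sqrt t=1$, the effect equals the IPW estimand.

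Two questions remain open. Known limits on the outcome, or its full distribution within cells, may shorten the interval further, since our lower endpoint is approached using a rare latent class with extreme outcomes. We have also not developed confidence intervals, which would need to account for tables near the boundary of (2).

# Supplementary Materials

In every construction we set $Y(j)=m_j(U)$, so Assumptions 1 and 2 hold. We write $\mathbb E[f;D]$ for $\mathbb E[f(U)\mathbf 1\{U\in D\}]$. We use freely that two non-decreasing functions of a real random variable have nonnegative covariance.

## Appendix I: Justification of the Square-Root Inequality

**Lemma 1.** *Under Assumptions 3, 5 and 6, at every $u$ we have $e_0>0$, $e_1<1$ and*
$$\frac{s}{e_0}+\frac{t}{1-e_1}\ge1. \tag{6}$$
*This also holds on a product of intervals. If $U$ is scalar and Assumption 8 holds, then $\pi_{11}$ is non-decreasing, $\pi_{00}$ is non-increasing, and $q(1-q)(1-s-t)\ge\operatorname{Var}a(U)$.*

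*Proof.* Let $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. For all $u,u'$,
$$e_0(u')\ge e_0(u\wedge u')\ge\pi_{10}(u\wedge u')\ge\pi_{10}(u),$$
$$1-e_1(u')\ge1-e_1(u\vee u')\ge\pi_{01}(u\vee u')\ge\pi_{01}(u).$$
Averaging over $u$ gives $e_0\ge p_{10}$ and $1-e_1\ge p_{01}$. Also, $s$ and $t$ are weighted averages of $e_0$ and $1-e_1$, so $\pi_{10}\le s$ and $\pi_{01}\le t$ everywhere. Now (6) follows from $\pi_{10}/e_0+\pi_{01}/(1-e_1)=1$.

Under Assumption 8, $\pi_{11}=a-\pi_{10}$ and $\pi_{00}=1-a-\pi_{01}$ have the stated monotonicity. The function $b-a=\pi_{01}-\pi_{10}$ is non-decreasing. Hence $q(1-q)(1-s-t)=\operatorname{Cov}(Z_1,Z_2)=\operatorname{Cov}(a,b)\ge\operatorname{Var}a$. ∎

Call a continuous path of points $(a,b)\in[0,1]^2$ *admissible* if, along it, $a$ and $b(1-a)$ are non-decreasing and $a(1-b)$ is non-increasing. Any probability law on an admissible path defines a model satisfying Assumptions 5–8, with $U$ the path parameter.

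The function $B_r(a)$ is continuous, strictly increasing in $a$ and strictly decreasing in $r$. Let $\gamma_r$ be its graph over $r^2\le a\le2r-r^2$. This curve runs from $S_r=(r^2,0)$ to $T_r=(2r-r^2,1)$.

**Lemma 2.** *If $r\ge r'$, $(a,b)\in\gamma_r$, $(a',b')\in\gamma_{r'}$ and $a\le a'$, then an admissible path leads from $(a,b)$ to $(a',b')$.*

*Proof.* On $\gamma_r$,
$$(\pi_{10},\pi_{01})=\begin{cases}\big(r^2,\ (1-r)^2-(r-a)^2/a\big),&a\le r,\\[2pt] \big(r^2-(a-r)^2/(1-a),\ (1-r)^2\big),&a\ge r.\end{cases} \tag{7}$$
So each $\gamma_r$ is admissible. Increasing $b$ with $a$ fixed is also admissible. Since $r'^2\le r^2\le a\le a'\le2r'-r'^2$, we may move vertically from $(a,b)$ up to $\gamma_{r'}$, and then follow $\gamma_{r'}$ to $(a',b')$. ∎

*Proof of Proposition 1.* Sufficiency is the theorem of Chen et al. For necessity, suppose Assumption 6 fails at a pair $u<u'$. Since $b(u)\le b(u')$, either kind of failure forces $a(u)<a(u')$. Give each point probability $1/2$. Then, for $k=0,1$,
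$$\mathbb P(U=u'\mid Z_1=0,Z_2=k)<\mathbb P(U=u'\mid Z_2=k)<\mathbb P(U=u'\mid Z_1=1,Z_2=k).$$
If $\pi_{10}(u')>\pi_{10}(u)$, take $m_1=\mathbf 1_{[u',\infty)}$ and $m_0=0$. Otherwise $\pi_{01}(u')<\pi_{01}(u)$, and we take $m_1=0$ and $m_0=\mathbf 1_{[u',\infty)}$. In both cases $\mu_1>\tau$, and the display gives $\mu_2>\tau$. ∎

*Proof of Theorem 1.* (a) Put $c=(1-s-t)/2$, $f_0=s(1-e_0)/e_0$ and $f_1=te_1/(1-e_1)$. By (6), $f_0+f_1\ge2c$, so the relatively closed sets $\{f_0\ge c\}$ and $\{f_1\ge c\}$ cover $I$. Somewhere $e_0\le s$, and there $f_0\ge1-s>c$. Somewhere $e_1\ge1-t$, and there $f_1\ge1-t>c$. Both sets are therefore non-empty. Since $I$ is connected, they meet. At a common point, $\theta=f_0f_1/(st)\ge c^2/(st)$, which is (1).

For equality, take $I=[u_0,u_1]$, where $ce^{-u_0}=1-s$ and $ce^{u_1}=1-t$. Then $u_0<0<u_1$. Define
$$e_0(u)=\frac{s}{s+ce^{-u}},\qquad 1-e_1(u)=\frac{t}{t+ce^{u}},\qquad b(u)=\begin{cases}1-s-ce^{-u},&u\le0,\\ t+ce^u,&u\ge0.\end{cases}$$
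The functions $e_0,e_1,b$ are continuous and increasing, and $\theta\equiv c^2/(st)$. With $g(u)=c(e^u+e^{-u}-2)$,
$$(\pi_{10},\pi_{01})=\begin{cases}\Big(s,\ t-\dfrac{t\,g(u)}{t+ce^u}\Big),&u\le0,\\[8pt] \Big(s-\dfrac{s\,g(u)}{s+ce^{-u}},\ t\Big),&u\ge0.\end{cases}$$
The function $g$ is nonnegative, decreasing for $u\le0$ and increasing for $u\ge0$. Hence Assumption 6 holds. At $u_0$ we have $b=0$ and $e_0=s$. At $u_1$ we have $b=1$ and $e_1=1-t$. Masses $1-q$ and $q$ at these two points reproduce the table.

(b) Lemma 1 gives $s+t\le1$. If $s+t<1$, then (1) with $\theta\equiv1$ gives $1-s-t\le2\sqrt{st}$, which is the second inequality in (2). If $s+t=1$, that inequality is automatic.

Conversely, under (2), Lemma 2 joins $S_{\sqrt s}=(s,0)$ to $T_{1-\sqrt t}=(1-t,1)$. Masses $1-q$ and $q$ at these points reproduce the table. ∎

## Appendix II: Justification of the Bounds in Theorem 2(a)

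We use the *reflection*
$$(Z_1,Z_2,U,Y)\mapsto(1-Z_1,\,1-Z_2,\,-U,\,-Y).$$
It preserves the hypotheses of Theorem 2 and the values of $\tau,\mu_1,\mu_2$. It exchanges $s$ with $t$, $p_{10}$ with $p_{01}$, and $\Delta_0$ with $\Delta_1$, and replaces $(p,q)$ by $(1-p,1-q)$. Combined with $r\mapsto1-r$, it preserves $L$ and exchanges the two equations in (3).

**Lemma 3.** *Consider a positive table with $s+t<1\le\sqrt s+\sqrt t$.*

*(i) The roots $r_\pm$ exist and are unique. Where $\sqrt s+\sqrt t>1$, they lie in $(1-\sqrt t,\sqrt s)$ and depend continuously on the table.*

*(ii) With $r=r_-$, the table is produced by a mixture, with positive weights, of the two points $S_r$ and $H=(1-t,B_r(1-t))$ of $\gamma_r$.*

*Proof.* (i) We have $p=s+q(1-s-t)\in(s,1-t)$. The right side of the first equation in (3) is therefore strictly increasing on $(0,\sqrt s\,]$, and it equals 1 at $\sqrt s$. The left side is strictly decreasing and equals 1 at $1-\sqrt t$. Both sides are jointly continuous in $r$ and the table. This proves the claims for $r_-$, and reflection proves them for $r_+$.

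(ii) Since $1-\sqrt t\le r\le\sqrt s$, we have $r^2<1-t\le2r-r^2$, so $H\in\gamma_r$. Give $H$ the weight $w=(p-r^2)/(1-t-r^2)\in(0,1)$. The mixture has $\mathbb P(Z_1=1)=p$ and $\mathbb P(Z_1=1\mid Z_2=1)=1-t$. By (3), it has $\mathbb P(Z_2=1)=wB_r(1-t)=q$. These three numbers determine the table. ∎

For the rest of this appendix, fix a model satisfying the hypotheses of Theorem 2(a). By Theorem 1(b), Lemma 3 applies to its table. Define two relatively closed subsets of $(0,1)$:
$$G_1=\Big\{r:\ \mathbb EY(1)\ge y_{10}+\Big(1-\frac{p_{10}}{r^2}\Big)\Delta_1\Big\},$$
$$G_0=\Big\{r:\ \mathbb EY(0)\le y_{01}-\Big(1-\frac{p_{01}}{(1-r)^2}\Big)\Delta_0\Big\}.$$
Reflection with $r\mapsto1-r$ exchanges them. If $r\in G_0\cap G_1$, then $\tau\ge L(r)$. We shall find such an $r$ between $r_-$ and $r_+$.

For a given $r$, put $\kappa=(r^2-p_{10})/p_{11}$ and
$$\phi=\pi_{10}+\kappa\pi_{11}-r^2=a-(1-\kappa)ab-r^2 .$$
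Then $\mathbb E\phi=0$ and $\mathbb E[m_1\phi]=p_{10}y_{10}+(r^2-p_{10})y_{11}-r^2\,\mathbb EY(1)$. Hence $r\in G_1$ if and only if $\mathbb E[m_1\phi]\le0$.

A set $D\subseteq I$ is a *lower set* if it contains every point of $I$ below any of its points.

**Lemma 4.** *If $r\notin G_1$, then $\kappa>0$, and there is a lower set $D$ with $a<r$ on $D$ and $\mathbb E[\phi;D]<0$. Moreover, $D$ contains a point $u_1$ with $\pi_{10}(u_1)<r^2$.*

*Proof.* If $\kappa\le0$, then $\phi$ is non-increasing, so $\mathbb E[m_1\phi]\le0$ and $r\in G_1$. Hence $\kappa>0$.

We next show that
$$a(u)\ge r\ \text{ and }\ \phi(u)<0\quad\Longrightarrow\quad\phi(u')<0\ \text{ for all }u'\ge u. \tag{8}$$
Write $(a,b)$ and $(a',b')$ for the values at $u$ and $u'$. Assumption 6 gives $b'\ge b(1-a)/(1-a')$, and therefore
$$(1-a)(a'b'-ab)-b(a'-a)\ \ge\ \frac{b(a'-a)^2}{1-a'}\ \ge\ 0 .$$
The premise of (8) gives $a\{1-(1-\kappa)b\}<r^2\le a^2$. Thus $1-a<(1-\kappa)b$, and in particular $b>0$. Since $a'b'\ge ab$ by Lemma 1,
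$$\phi(u')-\phi(u)=(a'-a)-(1-\kappa)(a'b'-ab)\le\Big\{\frac{1-a}{b}-(1-\kappa)\Big\}(a'b'-ab)\le0 .$$
This proves (8).

Because $\mathbb E\phi=0$, Fubini's theorem gives
$$0<\mathbb E[m_1\phi]=-\int_{-\infty}^\infty\mathbb E[\phi;\{m_1\le z\}]\,dz .$$
So some lower set $D_0=\{m_1\le z\}$ has $\mathbb E[\phi;D_0]<0$.

Suppose $\phi$ were negative at a point of $D_0\cap\{a\ge r\}$. By (8), it would be negative everywhere outside $D_0$, which gives $\mathbb E\phi<0$, a contradiction. Hence $D=D_0\cap\{a<r\}$ has $\mathbb E[\phi;D]<0$. Any point of $D$ with $\phi<0$ has $\pi_{10}<r^2$, because $\kappa>0$. ∎

**Lemma 5.** *If $a(u_1)<r$ and $\pi_{10}(u_1)<r^2$, then $\pi_{01}(u)>(1-r)^2$ whenever $a(u)\ge r$. Consequently $G_0\cup G_1=(0,1)$.*

*Proof.* By continuity, some $u'\in(u_1,u]$ has $a(u')=r$. There $r\{1-b(u')\}=\pi_{10}(u')<r^2$, so $b(u')>1-r$. Hence $\pi_{01}(u)\ge\pi_{01}(u')>(1-r)^2$.

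If $r\notin G_1$, Lemma 4 supplies such a $u_1$. If also $r\notin G_0$, its reflection supplies a point with $a>r$ and $\pi_{01}<(1-r)^2$. This contradicts the first statement. ∎

**Lemma 6.** *$r_-\in G_1$ and $r_+\in G_0$.*

*Proof.* By reflection it suffices to treat $r=r_-$. Suppose $r\notin G_1$, and take $D$ and $u_1$ from Lemma 4. Write $H=(a_H,b_H)$ for the point in Lemma 3, so $a_H=1-t$.

If $a_H\le r$, then (7) gives $\pi_{10}=r^2$ at both $S_r$ and $H$. Then $p_{10}=r^2$ and $\kappa=0$, contrary to Lemma 4. Thus $a_H>r$ and $b_H=(1-r)^2/(1-a_H)$.

Regard $\phi$ as a function of $(a,b)$. It has mean zero under every mixture that produces the table, and it vanishes at $S_r$. By Lemma 3(ii), it also vanishes at $H$.

Define an affine function $\ell$ and a constant $\nu>0$ by
$$\ell(a)=\frac{(a-r^2)(1-a)+(a-a_H)^2}{(1-r)^2},\qquad \nu=\frac{a_H^2-r^2}{(1-r)^2a_H}.$$
We have $\ell(0)=\nu a_H$. Since $\phi(H)=0$, we also have $\ell(a_H)=(a_H-r^2)/b_H=(1-\kappa)a_H$. Therefore $\ell(a)=(1-\kappa)a-\nu(a-a_H)$, and
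$$\Phi:=\phi+\nu b(a-a_H)=a-r^2-b\,\ell(a).$$
As $\mathbb E[b(a-a_H)]=p_{11}-q(1-t)=0$, we have $\mathbb E\Phi=0$.

On $D$ we have $a<r<a_H$, so $\mathbb E[\Phi;D]\le\mathbb E[\phi;D]<0$. Every $u\notin D$ exceeds $u_1$, and so has $\pi_{10}(u)<r^2$. There are two cases for such a point.

- If $a<r$, then $\ell(a)-a=\{(a_H-a)^2-(r-a)^2\}/(1-r)^2\ge0$. Hence $\Phi\le\pi_{10}-r^2<0$.
- If $a\ge r$, Lemma 5 gives $b\,\ell(a)\ge\pi_{01}(a-r^2)/(1-r)^2\ge a-r^2$. Hence $\Phi\le0$.

It follows that $\mathbb E\Phi<0$, a contradiction. ∎

*Proof of Theorem 2(a).* The monotonicity of the four $\pi_{jk}$ gives $y_{j0}\le\mathbb EY(j)\le y_{j1}$ for $j=0,1$. So $\Delta_0,\Delta_1\ge0$.

The upper bound is that of Chen et al. Given $Z_2=k$, the covariance of $a(U)$ and $m_j(U)$ is nonnegative. Thus $y_{1k}\ge\mathbb E[m_1\mid Z_2=k]$ and $y_{0k}\le\mathbb E[m_0\mid Z_2=k]$. Averaging over $k$ gives $\tau\le\mu_2$.

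Let $J$ be the closed interval with endpoints $r_-$ and $r_+$. By Lemmas 5 and 6, the closed sets $G_0\cap J$ and $G_1\cap J$ are non-empty and cover $J$. They therefore share a point $r$. Since $\Delta_0,\Delta_1\ge0$, the function $L$ is concave, and so $\tau\ge L(r)\ge\mu_*$.

By Lemma 3(ii) and (7), $p_{10}\le r_-^2$ and $p_{01}<(1-r_-)^2$. The second inequality is strict because $\pi_{01}=0$ at $S_{r_-}$. Hence $L(r_-)\ge\mu_1$, strictly if $\Delta_0>0$. By reflection, $L(r_+)\ge\mu_1$, strictly if $\Delta_1>0$.

Finally, if $\sqrt s+\sqrt t=1$, then $r_-=r_+=\sqrt s$, and (4) gives $\mu_*=\mu_2$. ∎

## Appendix III: Optimality of the Bounds

*Proof of Theorem 2(b).* Take the two-point model from the proof of Theorem 1(b). Set $m_j=y_{j0}$ at $(s,0)$ and $m_j=y_{j1}$ at $(1-t,1)$, and interpolate linearly in the path parameter. The regressions are non-decreasing, the cell means are correct, and $\tau=\mu_2$. This settles the maximum. It also settles the infimum when $\sqrt s+\sqrt t=1$.

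Now let $\sqrt s+\sqrt t>1$. Fix $r'\in(1-\sqrt t,r_-)$ and let $T=T_{r'}$. For $\varepsilon>0$, define a new table by
$$p^\varepsilon_{jk}=\frac{p_{jk}-\varepsilon\pi_{jk}(T)}{1-\varepsilon}.$$
For small $\varepsilon$, it is positive and satisfies both inequalities in (2) strictly. Write $r_\varepsilon$ and $t_\varepsilon$ for its values of $r_-$ and $t$. By Lemma 3(i), $r_\varepsilon\to r_-$ as $\varepsilon\to0$. So for small $\varepsilon$ we have $r_\varepsilon>r'$ and $1-t_\varepsilon<2r'-r'^2$.

Lemma 3(ii) represents the new table as a mixture of $S=S_{r_\varepsilon}$ and a point $H\in\gamma_{r_\varepsilon}$ with first coordinate $1-t_\varepsilon$. By Lemma 2, an admissible path visits $S,H,T$ in that order. Scale the mixture by $1-\varepsilon$ and add mass $\varepsilon$ at $T$. This reproduces the original table. Let $w_S>0$ be the resulting mass at $S$.

Define the regressions at the three points as follows, and interpolate linearly.

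| | $S$ | $H$ | $T$ |
|---|---|---|---|
| $m_1$ | $y_{11}-\dfrac{p_{10}\Delta_1}{w_S\,r_\varepsilon^2}$ | $y_{11}$ | $y_{11}$ |
| $m_0$ | $y_{00}$ | $y_{00}$ | $y_{00}+\dfrac{p_{01}\Delta_0}{\varepsilon(1-r')^2}$ |

Both are non-decreasing. At $S$ we have $\pi_{11}=0$ and $\pi_{10}=r_\varepsilon^2$. At $T$ we have $\pi_{00}=0$ and $\pi_{01}=(1-r')^2$. Hence all four cell means are correct, and
$$\tau=y_{11}-y_{00}-\frac{p_{10}\Delta_1}{r_\varepsilon^2}-\frac{p_{01}\Delta_0}{(1-r')^2}.$$
Let $\varepsilon\to0$ and then $r'\to r_-$. Since $y_{11}-y_{00}=\mu_1+\Delta_1+\Delta_0$, the limit is $L(r_-)$. Reflection gives models with $\tau\to L(r_+)$. Together with part (a), this proves $\inf\tau=\mu_*$. ∎

## Appendix IV: Justification of the Logistic Limit

*Proof of Theorem 3.* Under (5),
$$(\log\pi_{10})'=\alpha_1(1-a)-\alpha_2b,\qquad(\log\pi_{01})'=\alpha_2(1-b)-\alpha_1a .$$
(The corresponding derivatives displayed in Appendix II of Chen et al. each omit a term.) Assumption 6 thus forces $\alpha_2>0$. With $\rho=\alpha_1/\alpha_2$, it is then equivalent to
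$$\rho\le b+\rho a\le1\quad\text{on } I. \tag{9}$$
As $u$ runs over $\mathbb R$, the function $b+\rho a$ increases from $0$ to $1+\rho$. So $I$ is bounded.

Take two points of $I$, in increasing order, with values $(a_0,b_0)$ and $(a_1,b_1)$. By (9), $b_1\le1-\rho a_1$ and $b_0\ge\rho(1-a_0)$. The definition of $\omega$ then gives
$$\begin{aligned}\operatorname{logit}a_1-\operatorname{logit}a_0&=\rho\,(\operatorname{logit}b_1-\operatorname{logit}b_0)\\ &\le\rho\log\frac{1-\rho a_1}{\rho a_1}+\rho\log\frac{1-\rho(1-a_0)}{\rho(1-a_0)}\ \le\ \frac{\omega}{a_1}+\frac{\omega}{1-a_0}.\end{aligned}$$
Let $h(A)=\operatorname{logit}A-\omega/A$. This function is strictly increasing and vanishes at $A_*>1/2$. We have shown that
$$h(a_1)+h(1-a_0)\le0. \tag{10}$$

Write $a_1=A+z$ and $1-a_0=A-z$. Then $a_1-a_0=2A-1$ and $|z|<1-A$. Suppose $A>A_*$. Then $|z|<1-A_*<A_*$, and expanding in power series gives
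$$h(a_1)+h(1-a_0)>h(A_*+z)+h(A_*-z)=\sum_{n\ge1}\frac{z^{2n}}{nA_*^{2n}}\Big\{\Big(\frac{A_*}{1-A_*}\Big)^{2n}-1-\frac{2n\omega}{A_*}\Big\}.$$
Since $A_*/(1-A_*)=e^{\omega/A_*}$, each term is nonnegative. This contradicts (10). Hence $a_1-a_0\le2A_*-1=\delta_*$. Because $s$ and $1-t$ are weighted averages of $a$, it follows that $1-s-t\le\delta_*$.

For equality, let $z_*\in(0,1/2)$ attain the maximum defining $\omega$. Take
$$\alpha_2=1,\qquad\alpha_1=\rho=z_*/A_*,\qquad\beta_1=\beta_2=0,$$
and $I=[-u_*,u_*]$ with $u_*=\log\{(1-z_*)/z_*\}$. Then $\rho u_*=\omega/A_*=\operatorname{logit}A_*$. So $a$ runs from $1-A_*$ to $A_*$, while $b$ runs from $z_*$ to $1-z_*$. Consequently $b+\rho a$ runs from $\rho$ to $1$. Condition (9) holds, and the range of $a$ has length exactly $\delta_*$. ∎
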